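# Optimal Tests and the Oracle Property for Additive Models with Unknown Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized likelihood ratio tests for one component of an additive model attain the rate that is optimal under Gaussian errors, and this rate is the same whether or not the other components are known. We determine how both conclusions depend on the error distribution. We assume a fixed number of components, a design density bounded above and below, and errors independent of the covariates. The tested and nuisance components have known Hölder smoothness $s\ge2$ and $\beta\ge2$. For every unknown log-concave error law we find the minimax separation rate up to logarithmic factors, in $L_1$ for all such $\beta$ and in $L_2$ for $\beta\le s$. One test attains these rates without knowing the law, and its size tends to zero under arbitrary error distributions. If the squared Hellinger distance between the error law and its shift by $t$ is of order $t^\gamma$, the rate is
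$$n^{-\frac{2s}{4s+1}\cdot\frac{2b+1}{\gamma b+1}},\qquad b=\min(\beta,2s).$$
Hence for $\gamma<2$, as with uniform or exponential errors, the oracle $L_1$ rate is attainable if and only if the nuisance components are at least twice as smooth as the tested one. For log-concave errors and $\beta<2s$, the Wilks phenomenon still holds for the statistics at the critical resolution.

*KEY WORDS:* Additive models, generalized likelihood ratio, Hellinger distance, log-concavity, oracle property, Wilks phenomenon.

# 1 INTRODUCTION

An additive model describes a random sample $\{(Y_i,\mathbf X_i)\}_{i=1}^n$ by
$$Y_i=\alpha+\sum_{d=1}^D m_d(X_{di})+\varepsilon_i,\tag{1.1}$$
where the errors are independent of the covariates and have an unknown distribution $F$. Much of the appeal of the model lies in the oracle property: inference on one component is as accurate as if the others were known. Stone (1985) proved this for rates of estimation. Finer versions are due to Fan, Härdle and Mammen (1998), Mammen, Linton and Nielsen (1999), and Horowitz, Klemelä and Mammen (2006). Wahl (2014) allowed the other components to be much rougher, and Jirak, Meister and Rohde (2026) explained the property through asymptotic equivalence.

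The corresponding testing problem is
$$H_0:m_D=0\quad\longleftrightarrow\quad H_1:m_D\ne0.\tag{1.2}$$
Fan and Jiang (2005) treated it with the generalized likelihood ratio (GLR) method of Fan, Zhang and Zhang (2001). They asked how the statistic should be formed when $F$ is unknown, and whether it would then be optimal and have a null limit free of nuisance parameters, the so-called Wilks phenomenon. Their statistic uses the Gaussian likelihood whatever $F$ is. It exhibits the Wilks phenomenon and detects components of smoothness $s$ at the rate $n^{-2s/(4s+1)}$. They deduced optimality from the Gaussian lower bound of Ingster (1993), applied with the other components known. This leaves two questions. What is the best rate under the error law that actually generated the data? Does the oracle property hold at that rate?

Without nuisance functions, it is well known that sharp features of $F$ permit faster rates. Jirak, Meister and Reiß (2014) and Baraud, Birgé and Sart (2017) obtained such rates for estimating a regression function. Adaptation to an unknown irregular law in location and linear models was studied by Kao, Xu and Zhang (2024), Compton and Valiant (2025), Wang and Gao (2026), and Compton and Schramm (2026). The closest testing result that we know is that of Reiß and Wahl (2019). It concerns a simple null hypothesis in a Poisson boundary model, with a known noise mechanism and no nuisance function.

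We answer both questions for log-concave errors. Let $f$ be the density of $F$, and put
$$h(t)=\frac12\int\{\sqrt{f(x+t)}-\sqrt{f(x)}\}^2dx,\qquad \mathcal I(t)=h(t)/t^2 .$$
The quantity $\mathcal I(t)$ measures information at resolution $t$, much like the smoothed Fisher information of Gupta et al. (2022). For $a>0$, let $r_a$ solve $n\,h(r_a)=r_a^{-1/a}$. This is the usual equation, going back to Le Cam (1973), for the rate of estimating a function of smoothness $a$. If $m_D$ has smoothness $s\ge2$ and the other components have smoothness $\beta\ge2$, we show that the minimax rate for (1.2) is
$$\rho_n=\{n\,\mathcal I(r_b)\}^{-2s/(4s+1)},\qquad b=\min(\beta,2s),\tag{1.3}$$
up to logarithmic factors. This holds for separation in $L_1$, and also in $L_2$ when $\beta\le s$. The design may be dependent and unknown, provided its density is bounded above and below.

Formula (1.3) has a simple reading. The nuisance functions can be located only to within $r_\beta$, and this uncertainty blurs every finer feature of $F$. An oracle who knows them can use $F$ down to the resolution $r_{2s}$. When the Fisher information is finite, resolution does not matter. When $\mathcal I(t)$ grows like a power of $1/t$, the nuisance functions cost a power of $n$ in $L_1$ unless $\beta\ge2s$. For uniform errors and $s=\beta=2$, the Gaussian rate is $n^{-4/9}$, the optimal rate is $n^{-20/27}$, and the oracle $L_1$ rate is $n^{-4/5}$.

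Two devices drive the proofs. The first is a transformation of the residuals that extracts the information near the edges of $F$ while keeping the conditional mean additive. The second represents every log-concave law, up to negligible error, as a Gaussian location-scale mixture whose small scales are controlled by $h$.

Section 2 constructs the transformation and the pilot estimators. Section 3 defines the test and states the results. Examples and discussion follow in Sections 4 and 5. The conditions are listed in Appendix I and the proofs are in Appendix II.

# 2 LINEARIZED RESIDUALS AND PILOT ESTIMATORS

A nonlinear score applied to residuals destroys additivity. Under a dependent design, the resulting interactions are confounded with $m_D$. Exponential functions avoid this difficulty, because $Ee^{\theta(\varepsilon+x)}/Ee^{\theta\varepsilon}=e^{\theta x}$ whenever the expectations exist, and the derivative at $\theta=0$ is $x$. We replace this derivative by a numerical differentiation formula on an interval $[0,1/\tau]$. The mean remains nearly $x$, while the weight moves to errors near the edge of the distribution.

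Write $L=\log n$ and $\Lambda=L^{C_0}$, where $C_0$ is a sufficiently large absolute constant. Put
$$\Theta=\Lambda^{2s+2},\qquad \eta_r=L\Theta\, r^{-1/(2s)}/n,\qquad k=\lceil L\rceil,\qquad \theta_l=\sin^2\frac{l\pi}{2k}\quad(0\le l\le k).$$
Let $c_0,\dots,c_k$ be the weights for which $\sum_lc_lP(\theta_l)=P'(0)$ for all polynomials $P$ of degree at most $k$. They alternate in sign. Taking $P$ to be the Chebyshev polynomial on $[0,1]$ therefore gives $\sum_l|c_l|=2k^2$.

By a *spline with $J$ cells* we mean a piecewise polynomial of degree at most $\lceil2s\rceil$ on $J$ equal subintervals of $[0,1]$, with no continuity constraints. The number of cells is always a power of two not exceeding $K$, the largest power of two below $n^{0.45}$. An *additive spline* is a constant plus splines in the separate coordinates, each with integral zero.

The procedure runs through stages indexed by the radii $r=\bar r2^{-j}\ge n^{-b/(b+1)}$, $j\ge0$. Here $\bar r=DB$, with $B$ the constant in Appendix I. Each stage has three fresh blocks of $\nu=\lfloor n/(6L)\rfloor$ observations. Stage $r$ is entered with pilot estimators that are meant to satisfy
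$$\max_{d<D}\|\tilde m_d-m_d\|_\infty\le r/D.\tag{2.1}$$
At the first stage they are zero. Let $\tilde g=\sum_{d<D}\tilde m_d$, and call $R_i=Y_i-\tilde g(\mathbf X_i)$ the residuals.

1. Let $t_0$ be the $\lceil\nu\eta_r\rceil$th largest residual in the first block. Each $\tau=16r2^j\le n$, $j\ge0$, defines an *upper window*, with $t=t_0+\tau/4$ and
$$W_0\equiv1,\qquad W_l(y)=e^{\theta_l(y-t)/\tau}\,1(y\le t),\quad 1\le l\le k.$$

2. Let $\hat w_l$ be the average of $W_l(R_i)$ over the second block, and set
$$q=\hat w_k=\min_l\hat w_l,\qquad \sigma^2=\tau^2/q,\qquad \psi(y)=\tau\sum_{l=0}^kc_lW_l(y)/\hat w_l.\tag{2.2}$$
*Lower windows* are obtained by applying the same construction to $-R_i$ and reflecting $\psi$ through the origin. Among all windows with $q\ge L\eta_r$, select one with the smallest $\sigma^2$. If there is none, stop.

3. Compute $\psi_i=\psi(R_i)$ on the third block. Stop if $r$ is the last radius, or if
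$$\Lambda\sigma^2\le\min\{nr^{2+1/b},\ r^2/\eta_r\}\tag{2.3}$$
fails. Otherwise fit $\tilde g(\mathbf X_i)+\psi_i$ by least squares with an additive spline in $x_1,\dots,x_{D-1}$ having $p$ cells per coordinate, where $(L/r)^{1/b}\le p<2(L/r)^{1/b}$. Enter stage $r/2$ with the fitted components as pilots.

# 3 GENERALIZED LIKELIHOOD RATIO TESTS

## 3.1 The Test

Consider a stage at which a window is selected. Regress the $\psi_i$ on additive splines in $x_1,\dots,x_{D-1}$ with $K$ cells per coordinate. Denote the hat matrix by $\mathbf P_0$ and the residual sum of squares by $\mathrm{RSS}_0$. Adding a spline in $x_D$ with $J$ cells gives $\mathbf P_1$ and $\mathrm{RSS}_1$. With $\mathbf A=\mathbf P_1-\mathbf P_0$, define
$$\lambda(r,J)=\mathrm{RSS}_0-\mathrm{RSS}_1-\sum_iA_{ii}\psi_i^2=\sum_{i\ne j}A_{ij}\psi_i\psi_j.\tag{3.1}$$
This is the numerator of the GLR statistic for the transformed residuals, with its diagonal removed. The test $\phi_n$ rejects if, for some $r$ and $J$,
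$$\lambda(r,J)>\Lambda\{\sigma^2\sqrt J+n(\sigma^2\eta_r/r)^2+nK^{-2b}\}.\tag{3.2}$$

We add a safeguard against isolated peaks. Run the procedure of Section 2 again, now estimating all $D$ components and using $s\wedge\beta$ in place of $b$. Let $\hat r$ be the last stage entered in this run, and let $\tilde m_D$ be the pilot at that stage. The test also rejects if
$$\|\tilde m_D\|_\infty>\hat r.\tag{3.3}$$
The test uses $s$, $\beta$ and $B$, but neither $F$ nor the design density.

## 3.2 Behavior Under the Null Hypothesis

The first theorem needs no moment, density or shape assumption on the errors.

**Theorem 3.1** *Under Condition (A) and $H_0$, $P(\phi_n\text{ rejects})\to0$ uniformly over the designs, the nuisance components and all error distributions.*

The threshold in (3.2) is conservative. At the critical resolution, the individual statistics have a pivotal limit.

**Theorem 3.2** *Assume Conditions (A) and (B), $H_0$, and $\beta<2s$. Let the radius $r$ and the number of cells $J$ be nonrandom, with $\Lambda^2r_\beta\le r\le n^{o(1)}r_\beta$ and $J=n^{o(1)}\rho_n^{-1/s}$. Then $\lambda(r,J)$ is defined with probability tending to one, and*
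$$\lambda(r,J)\Big/\Big(2\sum_{i\ne j}A_{ij}^2\psi_i^2\psi_j^2\Big)^{1/2}\ \xrightarrow{\ \mathcal L\ }\ N(0,1).$$

The limit does not involve the nuisance functions, the design or the error law. This is the Wilks phenomenon in its studentized form.

## 3.3 Power and Optimality

Let $\omega(\delta)$ be the Lebesgue measure of $\{x:|m_D(x)|>\delta\}$, and put
$$\Gamma(\delta)=n\,\omega(\delta)\,\delta^{2+1/(2s)}\,\mathcal I(\delta\vee r_b).$$
A *level* is a number of the form $\bar r2^{-j}$, $j\ge0$.

**Theorem 3.3** *Under Conditions (A) and (B), $P(\phi_n\text{ rejects})\to1$ uniformly over all models in which $\Gamma(\delta)\ge\Theta$ at some level $\delta$, or $\|m_D\|_\infty>4\Lambda^2r_{s\wedge\beta}$.*

The *oracle problem* is (1.2) with $m_1,\dots,m_{D-1}$ known. The intercept and the error law remain unknown.

**Theorem 3.4** *Let $F$ satisfy Condition (B), and consider models satisfying Condition (A) with the uniform design. For any test, let $a_n$ be its largest rejection probability under $H_0$ with log-concave errors. Then its power is at most $a_n+o(1)$ at some alternative with error law $F$ and $\|m_D\|_1\ge\rho_n/(2L^5)$. In the oracle problem the same holds with $r_{2s}$ in place of $\rho_n$. The term $o(1)$ is uniform over $F$ and the test.*

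Call a separation *attainable* at $F$ if some test has size tending to zero over all log-concave errors, and power tending to one uniformly over the alternatives with that separation and error law $F$. We call $\rho$ the *minimax rate* if, for some constant $C$, the separation $L^C\rho$ is attainable and $L^{-C}\rho$ is not.

**Theorem 3.5** *Under Conditions (A) and (B), $\rho_n$ is the minimax rate in $L_1$. If $\beta\le s$, it is also the minimax rate in $L_2$. The test $\phi_n$ attains these rates simultaneously for all $F$ satisfying Condition (B), with $C$ depending only on $s$.*

Some restriction on $\beta$ is needed in $L_2$, because sparse alternatives can be harder to detect than dense ones.

**Theorem 3.6** *Assume Conditions (A) and (B) and $\beta\ge s$. Let $F$ be fixed, with $h(t)\asymp t^\gamma$ as $t\downarrow0$. Then $\phi_n$ attains the $L_2$ separation $L^C\max\{\rho_n,r_s^{1+1/(4s)}\}$ for some $C$. For gamma errors with shape $\gamma\in[1,2)$, this maximum is the minimax rate in $L_2$.*

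## 3.4 The Oracle Property

We say that the oracle property holds if every separation attainable in the oracle problem is attainable, up to logarithmic factors, in the full problem.

**Corollary 3.1** *Under Conditions (A) and (B), the minimax $L_1$ rate of the oracle problem is $r_{2s}$, and*
$$\rho_n/r_{2s}=\{\mathcal I(r_{2s})/\mathcal I(r_b)\}^{2s/(4s+1)}.$$
*Suppose further that $F$ is fixed and $h(t)\asymp t^\gamma$. In $L_1$, the oracle property holds if and only if $\gamma=2$ or $\beta\ge2s$. In $L_2$ with $\beta\le s$, it holds if and only if $\gamma=2$.*

**Remark 3.1** The failure is not caused by dependence among the covariates. Theorem 3.4 uses a known uniform design and only one nuisance component.

# 4 EXAMPLES

If $h(t)\asymp t^\gamma$, then $1\le\gamma\le2$ and $r_a\asymp n^{-a/(\gamma a+1)}$, and (1.3) becomes the rate in the abstract. Laws with finite Fisher information have $\gamma=2$, and the uniform law has $\gamma=1$. For a gamma law with shape in $[1,2)$, $\gamma$ equals the shape.

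Table 1: Exponents $e$ in the minimax $L_1$ rate $n^{-e}$ when $s=2$

| Errors | $\gamma$ | $\beta=2$ | $\beta=3$ | $\beta\ge4$, or oracle |
|---|---|---|---|---|
| Normal, logistic, Laplace | 2 | 4/9 | 4/9 | 4/9 |
| $\chi^2(3)$ | 3/2 | 5/9 | 56/99 | 4/7 |
| Uniform, exponential | 1 | 20/27 | 7/9 | 4/5 |

The column $\beta=2$ applies in $L_2$ as well. For exponential errors, Theorem 3.6 shows that the $L_2$ exponent is $\min(e,3/4)$ for every $\beta\ge2$.

# 5 DISCUSSION

## 5.1 Related Results

When $\gamma=1$, the effective standard error $\{n\mathcal I(r_b)\}^{-1/2}$ is of order $n^{-(b+1/2)/(b+1)}$. This has the form of the rate of Reiß and Selk (2017) for linear functionals of a boundary. The term $r_s^{1+1/(4s)}$ in Theorem 3.6 corresponds to the $L_2$ testing rate of Reiß and Wahl (2019), and we use their type of sparse prior for it.

The proof of Theorem 3.4 hides a random regression function in the noise. This idea comes from lower bounds for variance estimation; see Wang et al. (2008), and Aronow and Lopatto (2026) for a version with a squared partition of unity. Lemma 2 below is close in spirit to the description of the Hellinger modulus by quantiles in Wang and Gao (2026). Lemma 4 is a stability result of the kind proved by Huang (2003).

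## 5.2 Limitations

The powers of $\log n$ are large and have not been optimized, so $\phi_n$ is not proposed for use in moderate samples. We have not treated unknown smoothness, smoothness below two, or heteroscedastic errors. For $\beta>s$, the exact $L_2$ rate remains open in general, and in particular for uniform errors with large $\beta$. Finally, the lower bound uses the fact that $F$ is unknown. A test that need only be valid for one known error law may do better.

# APPENDIX I: CONDITIONS

The constants $D\ge2$, $s\ge2$, $\beta\ge2$ and $B\ge1$ are fixed. Let $\mathcal H(a)$ consist of the functions on $[0,1]$ with integral zero whose derivatives of orders $0,\dots,\lceil a\rceil-1$ are bounded by $B$, the last being Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $B$. Norms of functions refer to Lebesgue measure.

**Condition (A).**

1. The pairs $(\mathbf X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $\mathbf X_i$.
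2. The density of $\mathbf X_i$ on $[0,1]^D$ lies between $1/B$ and $B$.
3. $\alpha\in\mathbb R$, $m_D\in\mathcal H(s)$, and $m_d\in\mathcal H(\beta)$ for $d<D$.

**Condition (B).** $F$ has a log-concave density and variance in $[1/B,B]$.

# APPENDIX II: PROOFS

Throughout, $n$ is large, and $C,c>0$ depend only on $D,s,\beta,B$. We write $x\lesssim y$ if $x\le CL^{C_1}y$ for an absolute exponent $C_1$ that does not depend on $C_0$. We take $C_0$ so large that every quantity shown to be $\lesssim\Lambda^{-1/2}$ is $o(L^{-2})$. "With high probability" means with probability $1-O(n^{-2})$. Put $g=\sum_{d<D}m_d$, and note that $\mathcal H(\beta)\subset\mathcal H(b)$. In the upper bounds we absorb $\alpha$ into $\varepsilon$.

For any function $G$ and set $E$, the Cauchy–Schwarz and triangle inequalities give
$$|EG(\varepsilon+t)-EG(\varepsilon)|\le\sqrt{2h(t)}\,\big[\{EG^2(\varepsilon+t)\}^{1/2}+\{EG^2(\varepsilon)\}^{1/2}\big],\tag{A.1}$$
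$$|P(\varepsilon+t\in E)^{1/2}-P(\varepsilon\in E)^{1/2}|\le\sqrt{2h(t)}.\tag{A.2}$$

**Lemma 1** *Under Condition (B), $h$ is even and nondecreasing on $[0,\infty)$, $\sqrt h$ is subadditive, and $\mathcal I(t')\le4\mathcal I(t)$ for $0<t\le t'$. For $0<t\le t'\le4\bar r$,*
$$ct^2\le h(t)\le Ct,\qquad h(t)/t\le Ch(t')/t'.$$

**Proof.** Marginals of log-concave functions are log-concave (Prékopa 1973). Hence the even function $1-h(t)=\int\{f(x)f(x+t)\}^{1/2}dx$ is log-concave, which gives monotonicity. Subadditivity is the triangle inequality, and it implies $h(t')\le\lceil t'/t\rceil^2h(t)$.

Next, $h(t)$ is at most the total variation distance, which is at most $t\sup f$ by unimodality. A log-concave density is bounded by the reciprocal of its standard deviation, so $h(t)\le Ct$. The lower bound follows from (A.1) with $G(y)=y-E\varepsilon$.

If $h(t')\le1/2$, convexity of $-\log(1-h)$ gives $h(t)\le2(t/t')h(t')$. Otherwise $h(t')/t'\ge c$, and we use $h(t)/t\le C$. ∎

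It follows that
$$cn^{-a/(a+1)}\le r_a\le Cn^{-a/(2a+1)},\qquad \rho_n^{2+1/(2s)}=r_b^{2+1/b}=\frac1{n\mathcal I(r_b)},\qquad K^{-2b}\le n^{-c}r_b^{2+1/b}.\tag{A.3}$$
The last inequality uses $0.9b>(2b+1)/(b+1)$ for $b\ge2$. Also $\rho_n\le r_b$.

**Lemma 2** *Assume Condition (B), and let $1/n\le r\le\bar r$. After replacing $\varepsilon$ by $-\varepsilon$ if necessary, there is $\ell\in[r,C\sqrt L]$ such that*
$$P(\varepsilon\ge z-3L\ell)\ge c\,\ell^2\mathcal I(r)/L,\qquad\text{where } P(\varepsilon>z)=n^{-3}.$$

**Proof.** On the interior of the support, put $\ell_-=F/f$ and $\ell_+=(1-F)/f$. Since $F$ and $1-F$ are log-concave, $\ell_-$ is nondecreasing, $\ell_+$ is nonincreasing, and $-1/\ell_+\le f'/f\le1/\ell_-$ almost everywhere.

Let $a=\inf\{\ell_-\ge r\}$ and $a'=\sup\{\ell_+\ge r\}$, taking the opposite end of the support if a set is empty. Since $(\log F)'\le1/r$ to the right of $a$, we have $F(a+r)\le eF(a)$. Similarly, $1-F(a'-r)\le e\{1-F(a')\}$.

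Split the integral defining $2h(r)$ into $x\le a$, $x+r\ge a'$, and the rest. The first two parts are at most $2eF(a)$ and $2e\{1-F(a')\}$. By Cauchy–Schwarz, the third is at most $(r^2/4)\int_{(a,a')}f'^2/f$. Hence
$$h(r)\le C\sum_\pm E\min\{1,r^2/\ell_\pm(\varepsilon)^2\}.$$

By reflection, assume that the term with $\ell_+$ is the larger. Let $x(v)$ be the upper $v$-quantile and let $\ell(v)=\ell_+(x(v))$, which is nondecreasing. Then $\int_0^1\min\{1,r^2/\ell(v)^2\}dv\ge ch(r)$, and $h(r)\ge cn^{-2}$. So some $v\ge n^{-3}$ satisfies $v\min\{1,r^2/\ell(v)^2\}\ge ch(r)/L$.

With $\ell=r\vee\ell(v)$, this says $v\ge c\ell^2\mathcal I(r)/L$, and in particular $\ell\le C\sqrt L$. Finally, $z-x(v)=\int_{n^{-3}}^v\ell(y)y^{-1}dy\le3L\ell$. ∎

**Lemma 3** *Assume Condition (B), and let $U$ have any symmetric law on $[-1,1]$. Then $F$ is the law of $\xi+\zeta U/2$, where $(\xi,\zeta)$ is independent of $U$, $\zeta\in\{1,\frac12,\frac14,\dots\}$, and $P(\zeta\le t)\le Ch(t)$ for $0<t\le1$.*

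**Proof.** Let $t_j=2^{-j}$, let $\kappa_j$ be the law of $t_jU/2$, and let $\bar\kappa_j=\kappa_j*\kappa_{j+1}*\cdots$. The law $\bar\kappa_j$ is symmetric on $[-t_j,t_j]$, so its moment generating function satisfies $M_j(y)\le\cosh(t_jy)$. Define
$$f_j(x)=\inf_a\ e^{a(x)}/M_j(a'),$$
where $a$ ranges over the affine majorants of $\log f$ and $a'$ is the slope. Convolving each function in the infimum shows that
$$f_j*\kappa_j\le f_{j+1},\qquad f_j*\bar\kappa_j\le\inf_ae^a=f\quad\text{a.e.}$$

The number $e^{a(x)}/\cosh(t_ja')$ is the harmonic mean of $e^{a(x-t_j)}$ and $e^{a(x+t_j)}$. Thus $f_j(x)$ is at least the harmonic mean of $f(x-t_j)$ and $f(x+t_j)$. The harmonic mean of $y$ and $y'$ is at least $(y+y')/2-(\sqrt y-\sqrt{y'})^2$, so $\int f_j\ge1-2h(2t_j)$.

Consequently $f_j*\bar\kappa_j$ increases to $f$. With $G_0=f_0$ and $G_j=f_j-f_{j-1}*\kappa_{j-1}\ge0$, we obtain
$$f=\sum_{j\ge0}(G_j*\bar\kappa_{j+1})*\kappa_j .$$
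Let $\zeta=t_j$ on the $j$th term of this mixture. Then $P(\zeta<t_j)=1-\int f_j\le2h(2t_j)$, and Lemma 1 completes the proof. ∎

Write $\langle\cdot,\cdot\rangle_\nu$ for the averaged inner product over a block. A *local polynomial* is a spline in one coordinate that is supported on a single cell.

**Lemma 4** *Under Condition (A), the following hold with high probability for all the additive spline spaces used on a block.*

*(a) If $z$ belongs to such a space and $|\langle z,\varphi\rangle_\nu|\le M\|\varphi\|_1$ for all its local polynomials $\varphi$, then the intercept and components of $z$ are bounded by $CM$.*

*(b) The components $\hat y_d$ of the least squares fit to any vector $\mathbf y$ satisfy $\|\hat y_d\|_\infty\le C\max_i|y_i|$ and $\|\hat y_d\|_1\le C\nu^{-1}\sum_i|y_i|$.*

*(c) $\operatorname{tr}\mathbf A\asymp J$, $A_{ii}\le CJ/\nu$, and $\mathbf y^T\mathbf A\mathbf y\ge c\nu\|\hat y_D\|_2^2$, where $\hat y_D$ is the last component of $\mathbf P_1\mathbf y$.*

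**Proof.** An orthonormal basis of the largest space has $O(K)$ elements whose squares sum to at most $CK$. Its population Gram matrix has eigenvalues in $[1/B,B]$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), the empirical eigenvalues lie in $[1/(2B),2B]$ except with probability $CKe^{-c\nu/K}$. Thus $\|z\|_\nu\asymp\|z\|_2$.

Since $\nu/K^2\ge n^c$, the scalar Chernoff inequality shows that each product $I\times I'$ of cells in two coordinates contains at most $C\nu|I||I'|$ observations. We work on these two events. Recall that $\|\varphi\|_j^j\asymp|I|\|\varphi\|_\infty^j$, $j=1,2$, for a local polynomial on $I$.

(a) The intercept and components of $z$ are orthogonal in $L_2$. So $z$ is a sum of local polynomials with total $L_1$ norm at most $C\|z\|_2$. Hence $\|z\|_\nu^2\le CM\|z\|_2$, and $\|z\|_2\le CM$.

Take $\varphi=z_d1_I$. The cell counts give $|\langle z_{d'},\varphi\rangle_\nu|\le C\|z_{d'}\|_1\|\varphi\|_1$ for $d'\ne d$, and likewise for the intercept. Therefore
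$$c\|\varphi\|_\infty\|\varphi\|_1\le\|\varphi\|_\nu^2=\langle z_d,\varphi\rangle_\nu\le CM\|\varphi\|_1 .$$

(b) The first bound, which also holds for the intercept, follows from (a) and the normal equations. For the second, let $\chi$ be the sign of $\hat y_d$ minus the integral of that sign. Choose $z$ in the space so that $\langle z,z'\rangle_\nu=\int z'(\mathbf x)\chi(x_d)d\mathbf x$ for every $z'$ in the space. By (a), $\|z\|_\infty\le C$. Moreover $\|\hat y_d\|_1=\langle z,\hat y\rangle_\nu=\langle z,\mathbf y\rangle_\nu$.

(c) The matrix $\mathbf A$ is a projection whose rank is of order $J$. Its range consists of the additive splines $z=(\mathbf I-\mathbf P_0)z_D$, whose last component is $z_D$. By (b),
$$\|z\|_\infty\le C\|z_D\|_\infty\le C\sqrt J\|z_D\|_2\le C\sqrt J\|z\|_\nu,$$
which bounds $A_{ii}$. Finally, $\mathbf A\mathbf y$ is an additive spline with last component $\hat y_D$. ∎

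For the next lemma, fix a stage $r$, condition on the earlier stages, and assume (2.1). Write $\eta=\eta_r$ and
$$u=(g-\tilde g)(\mathbf X)+m_D(X_D),\qquad H=h(m_D(X_D))\,1\{|m_D(X_D)|>r\},$$
so that a residual is $R=\varepsilon+u$. We consider two situations.

**(S1)** $m_D=0$ and $F$ is arbitrary. All terms containing $H$ are then read as zero.

**(S2)** Condition (B) holds, $EH\le\eta/\sqrt L$, and $\eta\le h(r)/\Lambda^2$.

For the selected $\psi$, held fixed, let $\mu=E\{\psi(R)\mid\mathbf X\}$ and $S=E\{\psi(R)^2\mid\mathbf X\}$.

**Lemma 5** *In either situation, the following holds with high probability over the first two blocks. If a window is selected, there is a constant $\bar u$ with $|\bar u|\le\sigma$ such that*
$$|\psi|\lesssim\frac{\sigma^2}r,\qquad|\mu-u+\bar u|\lesssim\frac\sigma{\sqrt n}+\frac{\sigma^2(\eta+H)}r,\qquad S^2\lesssim\sigma^4\Big\{1+\frac H{h(r)}\Big\}.\tag{A.4}$$
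*Under (S2), a window is selected, $\sigma^2\lesssim1/\mathcal I(r)$, and $E\mu^2\lesssim r^2$.*

**Proof.** We write the argument for upper windows; lower windows are symmetric.

*(i) Sampling errors.* Since $\nu\eta\ge c\Theta$, Chernoff's inequality gives $P(R>t_0)\le4\eta$ with high probability. Let $w_l=EW_l(R)$. As $0\le W_l\le1$, Bernstein's inequality gives, for all windows and all $l$,
$$|\hat w_l-w_l|\le C\{(\hat w_lL/\nu)^{1/2}+L/\nu\}.\tag{A.5}$$
Under (S1), $|u|\le r$. Under (S2), $|u|>2r$ implies $|m_D|>r$ and $|u|\le2|m_D|$, so that
$$h(u)1(|u|>2r)\le4H,\qquad P(|u|>2r)\le EH/h(r)\le1/2,\qquad Eh(u)\le Ch(r).\tag{A.6}$$
In both situations, the independence of $\varepsilon$ and $u$ and the inequality $\tau\ge16r$ yield
$$P(\varepsilon>t-\tau/8)\le2P(R>t_0)\le8\eta.\tag{A.7}$$

*(ii) A good window exists under (S2).* Take the side, $z$ and $\ell$ from Lemma 2, and put $v=P(\varepsilon\ge z-3L\ell)$. Then $v\ge ch(r)/L$. By (A.2) and (A.6),
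$$P(R>z+2r)\le2n^{-3}+16EH=o(\eta).$$
Hence $t_0\le z+2r$ with high probability. Choose $\tau\in[3L\ell,6L\ell)$. On the event $z-3L\ell-2r\le R\le t$ we have $W_k(R)\ge e^{-2}$, and this event has probability at least $v/2-4\eta$.

By (A.5), this window has $q\ge cv\ge L\eta$ and $\tau^2/q\lesssim1/\mathcal I(r)$. The selected window therefore has $\sigma^2\lesssim1/\mathcal I(r)$. Since $\mathcal I(\tau)\le4\mathcal I(r)$, it also has $h(\tau)\lesssim q$.

*(iii) Large shifts under (S2).* From now on $\tau$ refers to the selected window. Put $y=3Lk^2\tau$. For $l\ge1$ we have $\theta_l\ge k^{-2}$, so
$$EW_l(\varepsilon+x)\le n^{-3}+P(\varepsilon+x+y>t)-P(\varepsilon+x>t).$$
By (A.2), the difference of probabilities is at most $2\{2h(y)P(\varepsilon+x+y>t)\}^{1/2}$. By (A.2) and (A.7), the last probability is at most $C\{\eta+h(y)+h(x)\}$. Since $h(y)\lesssim h(\tau)$ and $\eta\le h(\tau)$,
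$$EW_l(\varepsilon+x)\lesssim[h(\tau)\{h(\tau)+h(x)\}]^{1/2}\qquad\text{for all }x\text{ and }l\ge1.\tag{A.8}$$
Averaging over $x=u$ and using (A.5) and (A.6) gives $q\lesssim h(\tau)$.

Let $\mathcal E=\{|u|>\tau/8\}$. On $\mathcal E$ we have $q\lesssim h(\tau)\lesssim h(u)\le4H$. Consequently
$$P(\mathcal E)\lesssim\eta/q\lesssim\Lambda^{-2},\qquad E\{W_l(R);\mathcal E\}\lesssim\eta\quad(l\ge1).\tag{A.9}$$
Under (S1), $\mathcal E$ is empty.

*(iv) The linear range.* Let $M_l=E\{e^{\theta_l(\varepsilon-t)/\tau};\varepsilon\le t-\tau/8\}$, and let $|x|\le\tau/8$. By (A.7),
$$EW_l(\varepsilon+x)=M_le^{\theta_lx/\tau}+O(\eta).$$
Define $G_x(\theta)=e^{\theta x/\tau}/E(e^{\theta u/\tau}\mid\mathcal E^c)$. Average the preceding display over $x=u$ on $\mathcal E^c$, and use (A.5), (A.9) and $\hat w_l\ge q\ge L\eta$. This shows that $EW_l(\varepsilon+x)\le C\hat w_l$ and
$$|EW_l(\varepsilon+x)/\hat w_l-G_x(\theta_l)|\lesssim(nq)^{-1/2}+\eta/q .$$
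For $l=0$ the difference is zero.

On the complex disc $|\theta|\le4$, the denominator of $G_x$ is within $e^{1/2}-1<0.65$ of one. So $G_x$ is analytic and bounded by 5 there. Its Taylor polynomial of degree $k$ has error at most $C4^{-k}\le C/n$ on $[0,1]$. Moreover $\tau G_x'(0)=x-\bar u$, where $\bar u=E(u\mid\mathcal E^c)$.

Now use the defining property of the $c_l$, the identity $\sum|c_l|=2k^2$, and $\tau/q=\sigma^2/\tau\le\sigma^2/r$. For $|x|\le\tau/8$ we obtain
$$|E\psi(\varepsilon+x)-x+\bar u|\lesssim\sigma/\sqrt n+\sigma^2\eta/r,\qquad E\psi(\varepsilon+x)^2\lesssim\sigma^2.\tag{A.10}$$
The second bound uses $W_l^2\le W_l$ and Minkowski's inequality. Also $|\psi|\le2k^2\tau/q$ and $|\bar u|\le\tau\le\sigma$. This proves (A.4) off $\mathcal E$.

*(v) The remaining range.* On $\mathcal E$, (A.8) gives $E\{W_l(R)\mid\mathbf X\}\lesssim\{qh(u)\}^{1/2}$ for $l\ge1$. Thus
$$|\mu|\lesssim\sigma\sqrt{h(u)}\lesssim\tau h(u)/q,\qquad S\lesssim\sigma^2\{h(u)/q\}^{1/2}.$$
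Lemma 1 gives $|u|+|\bar u|\le2|u|\lesssim\tau h(u)/q$. Since $h(u)\le4H$ and $h(r)\lesssim q$, (A.4) holds on $\mathcal E$ too.

Off $\mathcal E$ we have $u^2\le4h(u)/\mathcal I(\tau)\lesssim\sigma^2h(u)$, and hence $\bar u^2\lesssim\sigma^2Eh(u)$. Therefore
$$E\mu^2\lesssim\sigma^2h(r)+\sigma^2/n+(\sigma^2\eta/r)^2\lesssim r^2,$$
because $\sigma^2\lesssim r^2/h(r)$ and $1/n\le\eta\le h(r)$. ∎

**Lemma 6** *Assume Condition (A).*

*(a) If $m_D=0$, then with probability $1-o(1)$, uniformly in $F$, (2.1) holds at every stage that is entered.*

*(b) Suppose that (S2) holds for all radii $r\ge r_*$. Suppose also that either $r_*=\bar r$, or $r_*\ge\Lambda^2r_b$ and $\|m_D\|_1\le r_*/\Lambda$. Then with probability $1-o(1)$, stage $r_*$ is entered and (2.1) holds there.*

*(c) If Condition (B) holds, $m_D=0$ and $b<2s$, then (b) applies to every radius $r_*\ge\Lambda^2r_b$.*

**Proof.** Consider one update. Assume (2.1), (2.3), (A.4) and $\|m_D\|_1\le r/\Lambda$. Let $g_p$ be an additive spline whose components approximate those of $g$ within $Cp^{-b}\le Cr/L$. Let $z$ be the fit in step 3 minus $g_p-\bar u$. Then $\langle z,\varphi\rangle_\nu$ is the block average of $\varphi y$, where
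$$y=\psi(R)+\bar u+\tilde g-g_p=\{\psi(R)-u+\bar u\}+m_D+(g-g_p).$$

Let $\varphi$ be a Legendre polynomial on a cell of a coordinate $d<D$, with $\|\varphi\|_\infty=1$. The design density is bounded, and $m_D$ and $H$ depend only on $X_D$. So (A.4) and (2.3) give
$$|E\varphi y|=o(r/p),\qquad E\varphi^2y^2\lesssim\sigma^2/p,\qquad|y|\lesssim\sigma^2/r .$$
By (2.3), $\sigma^2p/n\lesssim r^2/\Lambda$. Bernstein's inequality now shows that, with high probability, all these averages differ from their means by
$$\lesssim\sigma(pn)^{-1/2}+\sigma^2/(rn)\lesssim\Lambda^{-1/2}r/p .$$
Lemma 4(a) applies with $M=o(r)$ and gives (2.1) at stage $r/2$. There are at most $2L$ stages, so (a) follows.

For (b), it remains to verify (2.3) at each radius $r>r_*$. By Lemma 5, $\sigma^2\lesssim r^2/h(r)$. By (S2), $r^2/h(r)\le\Lambda^{-2}r^2/\eta_r$. By Lemma 1, $nh(r)r^{1/b}\ge cr/r_b\ge c\Lambda^2$. These bounds imply (2.3).

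For (c), $H=0$, and for $r\ge r_b$ we have $\eta_r/h(r)\le L\Theta\, r_b^{1/b-1/(2s)}\le n^{-c}$. ∎

**Lemma 7** *Condition on $\psi$, $\tilde g$ and the covariates of the third block. Let $\mu_i$ and $S_i$ be the first two moments of $\psi_i$, and put*
$$\Delta=\boldsymbol\mu^T\mathbf A\boldsymbol\mu,\qquad V^2=\sum_iA_{ii}S_i^2,\qquad Q=\sum_{i\ne j}A_{ij}(\psi_i-\mu_i)(\psi_j-\mu_j).$$
*Then $\lambda(r,J)=\Delta-\sum_iA_{ii}\mu_i^2+Z+Q$, where $Z$ and $Q$ have mean zero and*
$$\operatorname{Var}Z\le8\Delta V+8V^2\max_iA_{ii},\qquad\operatorname{Var}Q\le2V^2 .$$

**Proof.** The decomposition holds with $Z=2\sum_i(\psi_i-\mu_i)\{(\mathbf A\boldsymbol\mu)_i-A_{ii}\mu_i\}$. Since $\mathbf A$ is a projection, $(\mathbf A\boldsymbol\mu)_i^2\le A_{ii}\Delta$ and $\sum_i(\mathbf A\boldsymbol\mu)_i^2=\Delta$. Cauchy–Schwarz then gives $\sum_iS_i(\mathbf A\boldsymbol\mu)_i^2\le\Delta V$. Together with $\mu_i^2\le S_i$, this bounds $\operatorname{Var}Z$. For $Q$, use $2S_iS_j\le S_i^2+S_j^2$ and $\sum_jA_{ij}^2=A_{ii}$. ∎

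**Proof of Theorem 3.1.** Consider a stage entered with (2.1). The pilot $\tilde g$ belongs to the null spline space, and $g$ is uniformly within $CK^{-b}$ of that space. By (A.4),
$$\Delta\lesssim\sigma^2+n(\sigma^2\eta_r/r)^2+nK^{-2b},\qquad V\lesssim\sigma^2\sqrt J.\tag{A.11}$$
By Lemma 7 and Chebyshev's inequality, (3.2) has conditional probability $\lesssim\Lambda^{-2}$. There are $O(L^2)$ pairs $(r,J)$. With Lemma 6(a), it follows that (3.2) occurs with probability $o(1)$.

In the second run all components are estimated and none is left in the role of $m_D$. That run is therefore in situation (S1), under the null and under the alternative. Lemma 6(a) gives $\|\tilde m_D-m_D\|_\infty\le\hat r$ with probability $1-o(1)$, which under $H_0$ excludes (3.3). ∎

**Proof of Theorem 3.2.** Here $b=\beta$. By Lemmas 5 and 6(c), the statistic is defined with probability tending to one, and both (S1) and (S2) hold. We condition as in Lemma 7.

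Write $x\approx y$ if $x/y=n^{o(1)}$. Put $v=1/\mathcal I(r)$ and $N=r_b^{-1/b}$. Then $n^c\le N\le Cn^{1/3}$ and
$$nh(r)\approx N,\qquad J\approx N^{(4b+2)/(4s+1)},\qquad(n\eta)^2\approx N^{b/s}.$$
Since $b<2s$, each of $1/J$, $J/N^2$, $(n\eta)^2/J$ and $\eta/h(r)$ is at most $n^{-c}$.

*(i) Remainders.* By (A.11), (A.3) and $\sigma^2\lesssim v$,
$$\Delta\le n^{o(1)}v\{1+(n\eta)^2/N\}\le n^{-c}v\sqrt J .$$
Also $|\mu_i|\lesssim r$, so $\sum A_{ii}\mu_i^2\lesssim Jvh(r)\le n^{-c}v\sqrt J$. Lemma 7 gives $\lambda(r,J)=Q+O_p(n^{-c}v\sqrt J)$.

*(ii) Variance.* Fix a small $\epsilon>0$. Let $|x|\le r$ and $x'=x+rn^{-\epsilon}$. By (A.10), the means of $\psi(\varepsilon+x)$ and $\psi(\varepsilon+x')$ differ by at least $rn^{-\epsilon}/2$.

Outside the event in (A.7), $W_l(\varepsilon+x')=e^{\theta_l(x'-x)/\tau}W_l(\varepsilon+x)$. Hence the root mean square difference of the two variables is
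$$\lesssim\sqrt v\,[n^{-\epsilon}+\{\eta/h(r)\}^{1/2}]\lesssim\sqrt v\,n^{-\epsilon}.$$
Apply (A.1) to $G=\psi(\cdot+x)-E\psi(\varepsilon+x)$, using $h(x'-x)\le Cn^{-\epsilon}h(r)$. This gives $\operatorname{sd}\psi(\varepsilon+x)\ge c\sqrt v\,n^{-\epsilon/2}$.

Since $\epsilon$ is arbitrary, $\operatorname{Var}\psi_i\approx v$ uniformly in $i$. By Lemma 4(c), $\operatorname{Var}Q\approx v^2J$.

*(iii) Normality.* Write $Q=\sum_{i<j}Q_{ij}$, with $Q_{ji}=Q_{ij}$. By Proposition 3.2 of de Jong (1987), $Q/\sqrt{\operatorname{Var}Q}$ is asymptotically standard normal if the sums over distinct indices of
$$EQ_{ij}^4,\qquad EQ_{ij}^2Q_{il}^2,\qquad EQ_{ij}Q_{jl}Q_{lm}Q_{mi}$$
are all $o\{(\operatorname{Var}Q)^2\}$.

By (A.4), $E\psi_i^4\lesssim v^3/r^2\approx v^2n/N$. Since $|A_{ij}|\lesssim J/n$, the first two sums are at most $n^{o(1)}v^4J^3/N^2$ and $n^{o(1)}v^4J^2/N$.

Let $\tilde{\mathbf A}$ have zero diagonal and entries $A_{ij}\operatorname{sd}\psi_i\operatorname{sd}\psi_j$ elsewhere. The third sum is at most $C\operatorname{tr}\tilde{\mathbf A}^4$ in absolute value, because the terms of the trace with a repeated index are nonnegative and total at most $2\sum_i(\tilde{\mathbf A}^2)_{ii}^2$. Moreover $\operatorname{tr}\tilde{\mathbf A}^4\le\|\tilde{\mathbf A}\|_{op}^2\|\tilde{\mathbf A}\|_F^2\lesssim v^4J$. All three conditions hold.

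*(iv) Studentization.* Since $\mu_i^2\le n^{-c}v$, the mean of $2\sum_{i\ne j}A_{ij}^2\psi_i^2\psi_j^2$ is $\{1+o(1)\}\operatorname{Var}Q$. Its variance is at most $n^{o(1)}v^4(J^3/N^2+J^2/N)$, as in (iii). The theorem follows. ∎

**Proof of Theorem 3.3.** Lemma 6(a,c) applies to the second run, since $s\wedge\beta<2s$. With probability $1-o(1)$ it gives $\|\tilde m_D-m_D\|_\infty\le\hat r\le2\Lambda^2r_{s\wedge\beta}$. So (3.3) occurs when $\|m_D\|_\infty>4\Lambda^2r_{s\wedge\beta}$.

Now let $\delta$ be the largest level with $\Gamma(\delta)\ge\Theta$. Write $\omega=\omega(\delta)$ and $\bar\delta=\delta\vee r_b$. Suppose first that $\delta\le\Lambda^{-3s}$. Choose
$$r_*\in[\Lambda^{2s}\bar\delta,\,2\Lambda^{2s}\bar\delta),\qquad J\in[(L/\delta)^{1/s},\,2(L/\delta)^{1/s}).$$
Since $\mathcal I(\bar\delta)\le C/\delta$, the inequality $\Gamma(\delta)\ge1$ gives $\delta^{-1/s}\le Cn^{2/5}$. Hence $J\le K$.

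*(i) Stage $r_*$ is entered.* At each level $\delta'>\bar\delta$ we have $n\omega(\delta')h(\delta')<\Theta\delta'^{-1/(2s)}$. Summing over $\delta'\ge r$ gives $EH\le C\eta_r/L$ for every radius $r\ge r_*$. Next, $\Gamma(\delta)\ge\Theta$ implies
$$\Theta\bar\delta^{-1/(2s)}/n\le\omega\delta^2\mathcal I(\bar\delta)\le\omega\delta\,h(\bar\delta)/\bar\delta .$$
Together with Lemma 1, this yields
$$\|m_D\|_1\le2\bar\delta+2\sum_{\delta'>\bar\delta}\delta'\omega(\delta')\le2\bar\delta+\frac{C\bar\delta}{h(\bar\delta)}\cdot\frac{\Theta\bar\delta^{-1/(2s)}}n\le C\bar\delta,$$
$$\eta_{r_*}\le CL\Lambda^{-1}\omega\delta\,h(r_*)/r_* .\tag{A.12}$$
In particular $\eta_r\le h(r)/\Lambda^2$ for all $r\ge r_*$. So Lemma 6(b) applies, and Lemma 5 holds at stage $r_*$.

*(ii) The other terms are smaller than the signal.* At stage $r=r_*$ we claim that
$$\sigma^2\eta/r\lesssim\Lambda^{-1}\omega\delta,\qquad \sigma^2\sqrt J+Jr^2+nK^{-2b}\lesssim\Lambda^{-2}n\omega\delta^2.\tag{A.13}$$
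The first bound is (A.12) combined with $\sigma^2\lesssim1/\mathcal I(r)$. By Lemma 1, $\mathcal I(r)\ge c\Lambda^{-2s}\mathcal I(\bar\delta)$. Hence $\sqrt J/\mathcal I(r)\lesssim\Lambda^{-2}n\omega\delta^2$, which handles $\sigma^2\sqrt J$.

The same bound handles $Jr^2$ once we know that $\sqrt Jh(r)\lesssim1$. If $\delta\ge r_b$, then $\sqrt Jh(r)\lesssim\Lambda^{2s}\delta^{3/4}\le1$. If $\delta<r_b$, then $\delta^{-1/(2s)}\le nh(r_b)\le Cn^{1/3}$, while $h(r)\le n^{-2/3+o(1)}$.

Finally, $\Gamma(\delta)\ge1$ gives $\omega\delta^2\ge c/\{n\mathcal I(r_b)\}$, so (A.3) handles $nK^{-2b}$.

*(iii) The signal survives the fit.* By (A.4), $\mu$ is the sum of three terms:

- an additive spline in the larger space, whose last component is uniformly within $CJ^{-s}=o(\delta)$ of $m_D$;
- a term that is uniformly $o(\delta)$, consisting of the spline approximation errors and the part of (A.4) of order $\sigma/\sqrt n$;
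- a term whose absolute value is $\lesssim\sigma^2(\eta+H)/r$.

By (A.13) and Markov's inequality, the block average of the absolute value of the third term is $o_p(\omega\delta)$. By Lemma 4(b), the last component $\hat\mu_D$ of $\mathbf P_1\boldsymbol\mu$ differs from $m_D$ by a function that is uniformly $o(\delta)$, plus a function of $L_1$ norm $o_p(\omega\delta)$.

With probability tending to one, therefore, $|\hat\mu_D|\ge\delta/2$ on a set of measure at least $\omega/2$. Lemma 4(c) gives $\Delta\ge c\nu\omega\delta^2$.

*(iv) Conclusion.* By Lemmas 4(c) and 5 and Markov's inequality, $V\lesssim\sigma^2\sqrt J$ and $\sum A_{ii}\mu_i^2\lesssim Jr^2$ with probability tending to one. By (A.13) and Lemma 7, $\lambda(r,J)=\Delta\{1+o_p(1)\}$. The right side of (3.2) is $\lesssim\Lambda^{-1}n\omega\delta^2$, so it is $o(\Delta)$ and the test rejects.

It remains to treat $\delta>\Lambda^{-3s}$. Since $m_D$ is Lipschitz, $\omega(\delta/2)\ge c\delta$. Replace $\delta$ by $\delta/2$, choose $J$ as before, and take $r=\bar r$. At this stage $H=0$ and (S2) holds. The quantities $1/\omega$, $1/\delta$, $J$, $\sigma^2$ and $n\eta$ are all at most $n^{o(1)}$. So (A.13) holds, and steps (iii) and (iv) apply unchanged. ∎

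**Proof of Theorem 3.4.**

*(i) Two priors.* Let $\varphi$ be smooth and supported on $[-1,1]$, with $\sum_j\varphi(x-j)^2=1$. For independent standard normal variables $G_j$, put
$$Z_p(x)=\sum_{j=0}^pG_j\varphi(px-j).$$
This process has variance one on $[0,1]$, and its values at distance $2/p$ or more are independent. For $p\le n$, its Hölder norm of order $a$ is $O_p(p^a\sqrt L)$. As $p\to\infty$, $\int Z_p\to0$ and $\int|Z_p|\to\sqrt{2/\pi}$ in probability.

Set $\rho=\rho_n/L^5$ and $J=\lceil\rho_n^{-1/s}\rceil$. If $\beta<2s$, let $r=r_\beta$ and $p=\lceil r^{-1/\beta}\rceil$, and take the nuisance function $g=(r/L)Z_p(x_1)$. If $\beta\ge2s$, take $g=0$. The oracle problem reduces to this second case after the known components are subtracted. Compare
$$\text{null: }\ Y_i=g(\mathbf X_i)+\varepsilon_i+\rho G_i',\qquad\text{alternative: }\ Y_i=g(\mathbf X_i)+\rho Z_J'(X_{Di})+\varepsilon_i .$$
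Here $\varepsilon_i\sim F$, the $G_i'$ are standard normal, $Z_J'$ is a copy of $Z_J$, and all ingredients are independent.

The null error law $F*N(0,\rho^2)$ is log-concave. Move the integrals of the functions into the intercept. Then, with probability tending to one, both models satisfy Condition (A), and the alternative has $\|m_D\|_1\ge\rho/2$. It suffices to show that the two mixtures are $o(1)$ apart in total variation.

*(ii) Reduction to Gaussian vectors.* Apply Lemma 3 with $LU$ a standard normal variable conditioned to lie in $[-L,L]$. Removing this conditioning for all $n$ errors costs $o(1)$ in total variation. Reveal all $(\mathbf X_i,\xi_i,\zeta_i)$, which have the same law in both mixtures. The response vector is then Gaussian with mean $\boldsymbol\xi$ and covariance
$$\Sigma_0=\frac{\operatorname{diag}(\zeta_i^2)}{4L^2}+\operatorname{Cov}\{g(\mathbf X_i)\}_{i\le n}+\rho^2\mathbf I\qquad\text{or}\qquad\Sigma_1=\Sigma_0+\rho^2\Omega .$$
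The matrix $\Omega$ has zero diagonal, and $|\Omega_{ij}|\le1(|X_{Di}-X_{Dj}|<2/J)$.

By Theorem 1.1 of Devroye, Mehrabian and Reddad (2018), the total variation distance between these Gaussian laws is at most $\frac32\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F$. Suppose that
$$\Sigma_0^{-1}\preceq12L^2\operatorname{diag}(d_i),\tag{A.14}$$
where the $d_i$ do not depend on the $D$th covariates. The squared Frobenius norm is then at most $CL^4\rho^4\sum_{i\ne j}d_id_j\Omega_{ij}^2$. Averaging over the $D$th covariates bounds the distance by
$$CL^2\rho^2J^{-1/2}\sum_id_i.\tag{A.15}$$
We will use the following consequence of Lemmas 1 and 3, obtained by summing over dyadic values:
$$E\min(\zeta^{-2},t^{-2})\le CL\,\mathcal I(t),\qquad n^{-2}\le t\le1.\tag{A.16}$$

*(iii) The case $g=0$.* Here $\rho_n=r_{2s}$, and (A.14) holds with $d_i=\min(\zeta_i^{-2},\rho^{-2})$. By (A.16), the mean of (A.15) is at most $CL^3nh(\rho)J^{-1/2}$. Since $nh(\rho)\le CL^{-5}nh(r_{2s})\le CL^{-5}\sqrt J$, this tends to zero.

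*(iv) The case $\beta<2s$.* We show that the nuisance function absorbs isolated observations with very small $\zeta_i$. Write $j\sim i$ if $j\ne i$ and $|X_{1i}-X_{1j}|<2/p$. Put
$$d_i=\min\Big\{\zeta_i^{-2},\ r^{-2}+\sum_{j\sim i}\zeta_j^{-2}\Big\}.$$
Call $i$ *dominant* if the second entry is strictly smaller than the first. A dominant index has $\zeta_i<\zeta_j$ for all $j\sim i$. So no two dominant indices are neighbors.

Let $\varphi_{lj}=\varphi(pX_{1j}-l)$, and for $\mathbf z\in\mathbb R^n$ put
$$T_l(\mathbf z)=r^2\Big(\sum_j\varphi_{lj}z_j\Big)^2+\sum_j\varphi_{lj}^2\zeta_j^2z_j^2 .$$
Then $\sum_j\zeta_j^2z_j^2\le\sum_lT_l(\mathbf z)\le4L^2\mathbf z^T\Sigma_0\mathbf z$.

For each dominant $i$, choose $l$ with $\varphi_{li}^2\ge1/2$. Every other $j$ with $\varphi_{lj}\ne0$ is a neighbor of $i$, so different dominant indices receive different values of $l$. Writing $\varphi_{li}z_i=\sum_j\varphi_{lj}z_j-\sum_{j\sim i}\varphi_{lj}z_j$ and applying Cauchy–Schwarz gives $z_i^2/2\le d_iT_l(\mathbf z)$.

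For the other indices, $z_i^2/d_i=\zeta_i^2z_i^2$. Hence $\sum_iz_i^2/d_i\le3\sum_lT_l(\mathbf z)$, which proves (A.14).

With probability $1-O(1/n)$, every $\zeta_i$ is at least $n^{-2}$. We restrict the remaining expectations to this event. Observe that
$$d_i\le\min(\zeta_i^{-2},r^{-2})+1(\zeta_i\le r)\sum_{j\sim i}(\zeta_i\vee\zeta_j)^{-2}.$$
For $j\ne i$, split according to whether $\zeta_j>r$. By (A.16) and Lemmas 1 and 3,
$$E\{1(\zeta_i\le r)(\zeta_i\vee\zeta_j)^{-2}\}\le CLh(r)\mathcal I(r)+C\sum_{\substack{t\text{ dyadic}\\ n^{-2}\le t\le r}}\frac{h(t)^2}{t^2}\le CLh(r)\mathcal I(r).$$
The neighbor relation is independent of the $\zeta$'s, and the expected number of neighbors is at most $4n/p\le4/h(r)$. Thus $Ed_i\le CL\mathcal I(r)$. By (A.3), the mean of (A.15) is at most $CL^3\rho^2n\mathcal I(r)J^{-1/2}\le CL^{-7}$. ∎

**Proof of Theorem 3.5.** The lower bounds follow from Theorem 3.4, since $\|m_D\|_2\ge\|m_D\|_1$.

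Suppose that $\|m_D\|_1\ge L^2\Theta\rho_n$. Then some level $\delta\ge\rho_n$ has $\delta\omega(\delta)\ge cL\Theta\rho_n$. By Lemma 1 and $\rho_n\le r_b$, we have $\delta\,\mathcal I(\delta\vee r_b)\ge c\rho_n\mathcal I(r_b)$. Hence $\Gamma(\delta)\ge cL\Theta$ by (A.3), and Theorem 3.3 applies.

For $L_2$, suppose that neither condition of Theorem 3.3 holds. Summing $\delta^2\omega(\delta)$ over the levels gives
$$\|m_D\|_2^2\le C\rho_n^2+CL\Theta\max_{\rho_n\le\delta\le4\Lambda^2r_{s\wedge\beta}}\frac{\delta^{-1/(2s)}}{n\,\mathcal I(\delta\vee r_b)}.\tag{A.17}$$
If $\beta\le s$, then $r_{s\wedge\beta}=r_b$, and $\mathcal I(\delta\vee r_b)\ge c\Lambda^{-2}\mathcal I(r_b)$ throughout this range. So $\|m_D\|_2^2\le CL\Theta\Lambda^2\rho_n^2$. Every alternative with a larger norm is therefore covered by Theorem 3.3. ∎

**Proof of Theorem 3.6.** Constants may now depend on $F$. The ratio in (A.17) is at most $\rho_n^2$ for $\delta\le r_b$. For $\delta\ge r_b$, it is of order $\delta^{2-\gamma-1/(2s)}/n$, which is monotone in $\delta$ and of order $r_s^{2+1/(2s)}$ at $\delta=r_s$. This proves the upper bound.

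For gamma errors, $f(x-t)\le Cf(x)$ when $0\le t\le1$. So the $\chi^2$ divergence of $f(\cdot-t)$ from $f$ is at most $Ch(t)$. Take the uniform design and zero nuisance functions. Let $J=\lceil r_s^{-1/s}\rceil$, and let $\varphi\ge0$ be a smooth bump supported in $(0,1)$. Compare the zero regression function with
$$cJ^{-s}\sum_{j=0}^{J-1}\chi_j\varphi(Jx_D-j),$$
where the $\chi_j$ are independent Bernoulli variables with mean $1/(L\sqrt J)$. After centering, this function belongs to $\mathcal H(s)$. With probability tending to one, its squared $L_2$ norm is at least $cr_s^{2+1/(2s)}/L$.

One bump contributes at most $Ch(r_s)/J\le C/n$ to the $\chi^2$ divergence of one observation. With $\chi'$ an independent copy of $\chi$, the second moment of the mixture likelihood ratio is therefore at most
$$E\Big(1+\frac Cn\sum_j\chi_j\chi_j'\Big)^n\le\Big(1+\frac{e^C}{L^2J}\Big)^J\to1 .$$
Together with Theorem 3.4, this gives the lower bound. ∎

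**Proof of Corollary 3.1.** In the oracle problem, subtract the known components and apply $\phi_n$ with $\beta=2s$. Theorems 3.4 and 3.5 give the $L_1$ rate $r_{2s}$. The formula for the ratio follows from (1.3) and $r_{2s}=\{n\mathcal I(r_{2s})\}^{-2s/(4s+1)}$.

If $h(t)\asymp t^\gamma$, this ratio is bounded when $\gamma=2$ or $b=2s$, and it grows like a positive power of $n$ otherwise. This proves the assertion in $L_1$, and also the one in $L_2$ for $\gamma=2$.

Finally, let $\gamma<2$ and $\beta\le s$. By Theorem 3.6, the oracle attains $\max\{r_{2s},r_s^{1+1/(4s)}\}$ in $L_2$, up to logarithmic factors. The full problem has the rate $\rho_n\ge cr_s^{1+1/(4s+1)}$, which exceeds both terms by a power of $n$. ∎

# REFERENCES

Aronow, P. M., and Lopatto, P. (2026), "Nearly-Minimax Variance Estimation Under Rough Random Design," arXiv:2607.13170.

Baraud, Y., Birgé, L., and Sart, M. (2017), "A New Method for Estimation and Model Selection: ρ-Estimation," *Inventiones Mathematicae*, **207**, 425–517.

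Compton, S., and Schramm, T. (2026), "Algorithms for Adaptive and Heteroskedastic Linear Regression at the Computational Threshold," arXiv:2608.18402.

Compton, S., and Valiant, G. (2025), "Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation," arXiv:2502.05730.

de Jong, P. (1987), "A Central Limit Theorem for Generalized Quadratic Forms," *Probability Theory and Related Fields*, **75**, 261–277.

Devroye, L., Mehrabian, A., and Reddad, T. (2018), "The Total Variation Distance Between High-Dimensional Gaussians With the Same Mean," arXiv:1810.08693.

Fan, J., Härdle, W., and Mammen, E. (1998), "Direct Estimation of Low-Dimensional Components in Additive Models," *The Annals of Statistics*, **26**, 943–971.

Fan, J., and Jiang, J. (2005), "Nonparametric Inferences for Additive Models," *Journal of the American Statistical Association*, **100**, 890–907.

Fan, J., Zhang, C., and Zhang, J. (2001), "Generalized Likelihood Ratio Statistics and Wilks Phenomenon," *The Annals of Statistics*, **29**, 153–193.

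Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022), "Finite-Sample Maximum Likelihood Estimation of Location," *Advances in Neural Information Processing Systems*, **35**.

Horowitz, J., Klemelä, J., and Mammen, E. (2006), "Optimal Estimation in Additive Regression Models," *Bernoulli*, **12**, 271–298.

Huang, J. Z. (2003), "Local Asymptotics for Polynomial Spline Regression," *The Annals of Statistics*, **31**, 1600–1635.

Ingster, Yu. I. (1993), "Asymptotically Minimax Hypothesis Testing for Nonparametric Alternatives I–III," *Mathematical Methods of Statistics*, **2**, 85–114, 171–189, 249–268.

Jirak, M., Meister, A., and Reiß, M. (2014), "Adaptive Function Estimation in Nonparametric Regression With One-Sided Errors," *The Annals of Statistics*, **42**, 1970–2002.

Jirak, M., Meister, A., and Rohde, A. (2026), "Asymptotic Equivalence for Nonparametric Additive Regression," arXiv:2602.10274.

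Kao, Y.-C., Xu, M., and Zhang, C.-H. (2024), "Choosing the $p$ in $L_p$ Loss: Adaptive Rates for Symmetric Mean Estimation," *Proceedings of the Conference on Learning Theory*.

Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, **1**, 38–53.

Mammen, E., Linton, O., and Nielsen, J. (1999), "The Existence and Asymptotic Properties of a Backfitting Projection Algorithm Under Weak Conditions," *The Annals of Statistics*, **27**, 1443–1490.

Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, **34**, 335–343.

Reiß, M., and Selk, L. (2017), "Efficient Estimation of Functionals in Nonparametric Boundary Models," *Bernoulli*, **23**, 1022–1055.

Reiß, M., and Wahl, M. (2019), "Functional Estimation and Hypothesis Testing in Nonparametric Boundary Models," *Bernoulli*, **25**, 2597–2619.

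Stone, C. J. (1985), "Additive Regression and Other Nonparametric Models," *The Annals of Statistics*, **13**, 689–705.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, **12**, 389–434.

Wahl, M. (2014), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008), "Effect of Mean on Variance Function Estimation in Nonparametric Regression," *The Annals of Statistics*, **36**, 646–664.

Wang, Q., and Gao, C. (2026), "Instance-Optimal Adaptive Location Estimation via Multiscale Mid-Summaries," arXiv:2609.20749.
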